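# BAR Nash Equilibrium and the Limits of Truthful Multi-Valued Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when following a consensus protocol can be a BAR Nash equilibrium (BARNE) if the agents care which value is decided. There are $n$ agents with arbitrary private strict preferences over $m\ge3$ values, and no payments. The protocol must be valid against $t\ge1$ faults, and rational agents maximise their worst case against $f\le t$ Byzantine agents. We prove that such a protocol with finite strategy sets exists if and only if $f\ge2$ and $n>mt$. In the other cases, every finite protocol whose prescription depends only on rankings can violate validity with probability at least $t/(3n)$. Preference intensities change this. For $f=t\ge2$, $n\ge2t$ and any $m$, a protocol with real-valued messages has error $2^{-\Omega(n/t)}$. When $n\le mt$, this is optimal up to a logarithmic factor in the exponent.

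## 1 Introduction

Blockchain protocols are run by a mixture of Byzantine, altruistic and rational (BAR) agents [2]. Reynouard, Laraki and Gorelkina [1] proposed BARNE as a solution concept for this setting: each rational agent maximises the payoff it can guarantee against the Byzantine ones. They used it to design incentives for checking blocks. Their validators are indifferent between valid blocks. In practice, blocks distribute fees and extractable value differently, so validators also have a reason to influence *which* block is chosen.

Can following the protocol still be a BARNE? Without Byzantine agents, the Gibbard–Satterthwaite theorem [3, 4] and its randomised versions [5, 6] leave only random dictatorships among unanimous rules, and these fail when the dictator is faulty. In a BARNE, however, a manipulation must succeed against every Byzantine behaviour. Byzantine agents may therefore deter manipulation. We determine how many are needed for this, and how many can then be tolerated.

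Earlier work treats the two extremes. Bei, Chen and Zhang [7] study crash failures with agents who deviate if they gain under some failure pattern, and obtain a dictator for each pattern. Non-obvious manipulability [8] takes the worst and best cases over *all* other agents. Aziz and Lam [9] show that it holds, for $n\ge3$, whenever the rule elects any common favourite of $n-1$ voters. BARNE lies in between, since only the $f$ Byzantine agents are uncertain. Max-min validators also appear in [10], where the issue is coordinating on a commit decision.

The bound $n>mt$ is known for stronger validity conditions that involve no incentives. Neiger [11] obtains it when the decision must be a correct agent's input. Melnyk, Wang and Wattenhofer [12] obtain it for Pareto validity of rankings. We assume only ordinary validity, and the bound comes from the incentives.

We borrow several ideas. Pessimistic voters facing a set of outcomes, and the immunity of the set of all favourites to their manipulations, are found in Duggan and Schwartz [13]. Exploiting ambiguity in mechanism design is the subject of [14]. Treating deviators according to their number is familiar from fault-tolerant implementation [15]. Our impossibility proofs adapt the classical Condorcet cycle and the contraction of decisive coalitions.

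**Our contributions.** Throughout, $m\ge3$, $t\ge1$ and $f\le t$. First, we settle the case of exact validity.

- A finite protocol without payments can be valid and a BARNE exactly when $f\ge2$ and $n>mt$. The impossibility allows randomisation and prescriptions that depend on cardinal utilities.
- When $n>mt$, a single quorum protocol works for all $f\ge2$. Fines that spare agents who follow the protocol add the case $f=1$ and no other.

Second, we allow validity to fail with probability $\varepsilon$.

- Among protocols that use only rankings, a random leader is exactly optimal when $m\ge n$. Among finite ones, it is optimal within a factor 3 whenever $\varepsilon=0$ is unattainable.
- With reported utilities, $f=t\ge2$ and $n\ge2t$, the error falls from $t/n$ to $2^{-\Omega(n/t)}$ for every $m$. When $n\le mt$, it cannot fall below $(2k)^{-k}$, where $k=\lceil n/t\rceil$.

## 2 Consensus Model and Equilibria

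### 2.1 Model Primitives

The agents $N=\{1,\dots,n\}$ must choose from a set $X$ of $m\ge3$ values. Agent $i$ has a private *type*, an injective function $u_i:X\to[0,1]$, whose maximiser is its *favourite*. Every type is possible. The utility of a lottery $p\in\Delta(X)$ is the expectation $u_i\cdot p$.

A *protocol* consists of pure strategy sets $M_i$, an outcome function $\Phi:\prod_iM_i\to\Delta(X)$, and a *prescription* $\tau_i(u)\in T_i$ for each agent and type. Here $T_i$ is the set of finitely supported mixtures over $M_i$, and $\Phi$ is extended multilinearly. We write $\Phi_A$ for the probability of $A\subseteq X$. The protocol is *finite* if every $M_i$ is finite. It is *ordinal* if $\tau_i(u)$ depends only on the ranking induced by $u$.

A strategy may describe many rounds of communication, but we assume that a common value is always decided. Our constructions take simultaneous broadcast and a common coin as primitives.

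Throughout, $1\le t<n$, $0\le f\le t$ and $k=\lceil n/t\rceil$. Note that $n\le mt$ is equivalent to $k\le m$.

### 2.2 Validity and BARNE

**Definition 1.** A protocol is **$(t,\varepsilon)$-valid** if the following holds for every set $B$ of at most $t$ agents. If all agents outside $B$ have favourite $x$ and follow their prescriptions, then $\Phi_x\ge1-\varepsilon$ whatever $B$ plays. It is **$t$-valid** if this holds with $\varepsilon=0$.

**Definition 2** (after [1]). A protocol is a **BARNE at $f$** if, for every type profile, every $F\subset N$ of size $f$ and every $i\notin F$,
$$\tau_i(u_i)\in\arg\max_{s_i\in T_i}\ \inf_{s_F}\ u_i\cdot\Phi\big(s_i,s_F,(\tau_j(u_j))_{j\notin F\cup\{i\}}\big).$$

Honest and rational agents both follow the prescription, so the number $g\ge1$ of rational agents is irrelevant [1, Lemma 1]. Local stability in the sense of [1] then asks for a BARNE on an interval of values of $f$. Global stability asks that the interval start at $0$.

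**Example 1.** In the *random leader* protocol, each agent names a value and the choice of a uniformly drawn agent is decided. Naming one's favourite is dominant, so this is a globally stable BARNE. The protocol is finite, ordinal and $(t,t/n)$-valid.

## 3 Analysing Multi-Valued Consensus using BARNE

We give the constructions in this section. The lower bounds are proved in Appendices A and B, and the combinatorial lemma behind the last construction in Appendix C.

### 3.1 When can a valid protocol be a BARNE?

**Theorem 1.** *A finite $t$-valid protocol that is a BARNE at $f$ exists if and only if $f\ge2$ and $n>mt$. When $n>mt$, one deterministic ordinal protocol is $t$-valid and a BARNE at every $f\ge2$.*

Hence local stability is attainable, while global stability is not attainable by a finite valid protocol.

> **Algorithm 1: Quorum with appeals**
>
> 1. Each agent sends a vote in $X$, with or without an appeal.
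> 2. A value is *eligible* if it has at least $t+1$ votes.
> 3. If some eligible value has at least two voters who appeal, decide the first such value in a fixed order.
> 4. Otherwise, decide the first value with the most votes.
>
> *Prescription:* vote for your favourite and do not appeal.

*Proof.* Suppose $n>mt$. A value with the most votes is eligible, so Algorithm 1 always decides an eligible value. That value has a voter outside any given set of $t$ agents, which proves validity.

Fix $F$ with $|F|=f\ge2$ and $i\notin F$. Let $Y$ be the set of values with at least $t+1-f$ votes from $N\setminus(F\cup\{i\})$. If $i$ follows the prescription, every eligible value is in $Y$ or is its favourite. If $Y$ is empty, $i$ obtains its favourite. Otherwise it guarantees $u_i(y)$, where $y$ is its worst value in $Y$. It cannot guarantee more: if all of $F$ vote for $y$ and appeal, then $y$ is decided whatever $i$ sends.

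Conversely, Proposition 1 in Appendix A excludes $n\le mt$, and Proposition 3 in Appendix B excludes $f\le1$. ∎

**Remark 1.** The case $f=1$ needs both validity and finiteness.

- Unanimity alone does not force a dictator. The rule that decides a unanimous vote, and otherwise a fixed status quo, is a BARNE at every $f\ge1$.
- Let appeals in Algorithm 1 carry an integer, and let the highest appeal for an eligible value win. One Byzantine agent can outbid any finitely supported deviation, so the proof above then applies at $f=1$.

**Remark 2.** If $n>mt$ and $f\ge2m-1$, ordinary ranked ballots suffice. Number the values $0,\dots,m-1$ and count first places as votes. Let $\pi\in\{0,\dots,2m-1\}$ be the number of ballots that are odd permutations, modulo $2m$. Decide $\lfloor\pi/2\rfloor$ if it is eligible, and a plurality winner otherwise. The Byzantine agents can rank $y$ first and choose their parities so that the ballots other than $i$'s give $\pi=2y$. Then $y$ is decided whatever $i$ does, so sincere voting is a BARNE by the same proof.

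### 3.2 Amending the protocol with fines

The first amendment of [1] fines observable deviations. Call a system of nonnegative fines *fair* if an agent who plays the prescription of some type is never fined.

**Corollary 1.** *With fair fines, a finite $t$-valid protocol that is a BARNE at $f$ exists if and only if $f\ge1$ and $n>mt$.*

*Proof.* In Algorithm 1, let one appeal suffice and fine every appeal by $1$. Suppose $F$ votes for $y$ and appeals. Agent $i$ gets $u_i(y)$ if it does not appeal, and at most $0$ if it does. The rest of the positive proof is unchanged.

The impossibility proofs for $n\le mt$ and for $f=0$ use only deviations to other prescriptions, and limits of the resulting inequalities. Fair fines do not affect these. ∎

### 3.3 Can a random leader be beaten?

The number of possible blocks is far larger than $n$, so exact validity is out of reach. With rankings alone, the error cannot even be reduced.

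**Theorem 2.** *Let an ordinal protocol be $(t,\varepsilon)$-valid and a BARNE at $f$.*

1. *If $m\ge n$, then $\varepsilon\ge t/n$.*
2. *If $n\le mt$, then $\varepsilon\ge1/k\ge t/(2n)$.*
3. *If $f\le1$ and the protocol is finite, then $\varepsilon\ge1/(3k-4)\ge t/(3n)$.*

This follows from Propositions 2 and 4 in the appendices. Reported utilities allow an exponential improvement.

**Theorem 3.**

1. *There is an absolute constant $c>0$ such that, for all $t\ge2$, $n\ge2t$ and $m$, some protocol with real-valued messages is $(t,2^{-cn/t})$-valid and a BARNE at $f=t$.*
2. *If $n\le mt$, every $(t,\varepsilon)$-valid protocol that is a BARNE at some $f\le t$ has $\varepsilon\ge(2k)^{-k}$.*

Part 2 is Proposition 1. For part 1, we define a set of lotteries that the Byzantine agents will be allowed to impose. Fix $\varepsilon$ and a type profile with favourites $x_1,\dots,x_n$. Put
$$L(x)=\{p:p_x\ge1-\varepsilon\},\qquad \underline u_i(x)=\min_{p\in L(x)}u_i\cdot p=(1-\varepsilon)u_i(x)+\varepsilon\min u_i .$$
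A pair $\{i,l\}$ *supports* a lottery $p$ if
$$x_i\ne x_l,\qquad u_i\cdot p\ge\underline u_i(x_l),\qquad u_l\cdot p\ge\underline u_l(x_i).$$
For $S\subseteq N$, let $C(S)$ be the union of the sets $L(x_i)$, $i\in S$, and of the lotteries supported by a pair in $S$. It is compact, depends only on the types in $S$, and grows with $S$. It has two further properties.

- **(C1)** If all agents of a nonempty $S$ have favourite $x$, then $C(S)=L(x)$.
- **(C2)** If $i\in S$ and $|S|\ge2$, then $u_i$ has the same minimum on $C(S)$ as on $C(S\setminus\{i\})$.

For (C2), every lottery added by $i$ has utility at least $\underline u_i(x_l)$ for some $l\in S\setminus\{i\}$. That utility is already attained in $L(x_l)$.

Call $p$ a *centre* if $p\in C(S)$ whenever $|S|\ge n-t$. The next lemma plays the role of the centrepoint and selection theorems of convexity [16], with no dependence on the dimension.

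**Lemma 1.** *If $n\ge4\cdot10^5\,t$ and $\varepsilon=(2/3)^{n/(10^5t)}$, every type profile has a centre.*

> **Algorithm 2: Centre with appeals**
>
> 1. Each agent sends either a type or an appeal for a lottery. Let $S$ be the set of agents who sent types.
> 2. If at least $t$ agents appeal for the same $p\in C(S)$, draw the decision from $p$, breaking ties by the lowest-numbered appellant.
> 3. Otherwise, assign a default type to the appellants and draw the decision from a centre of the resulting profile.
>
> *Prescription:* send your type.

*Proof of Theorem 3(1).* Take $c=1/(4\cdot10^5)$. If $n<4\cdot10^5\,t$, the random leader has error $t/n\le1/2\le2^{-cn/t}$. Otherwise use Algorithm 2 with the $\varepsilon$ of Lemma 1, which is at most $2^{-cn/t}$.

Let $|F|=t$ and let all other agents follow the prescription. If step 2 applies, then $S=N\setminus F$. If step 3 applies, the outcome is a centre. In both cases the outcome lies in $C(N\setminus F)$. Validity follows from (C1), after enlarging $B$ to size $t$.

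By (C2), an agent $i\notin F$ who follows the prescription guarantees the minimum of $u_i$ on $C(N\setminus(F\cup\{i\}))$. Let $F$ appeal for a minimiser. This appeal meets the condition of step 2 whatever $i$ sends. No other appeal does, because $t\ge2$. So $i$ cannot guarantee more. ∎

## 4 Conclusion

When agents have arbitrary preferences over at least three values, a finite valid protocol without payments can be a BARNE only against two or more Byzantine agents. It then tolerates exactly the fault bounds $t<n/m$. Beyond that bound, ordinal protocols do essentially no better than a random leader. Cardinal protocols can have exponentially small error at $f=t\ge2$.

The positive results rely on the max-min attitude built into BARNE, and the prescription is generally not the only best reply. The constant in Theorem 3 is far from practical. We prove Algorithm 2 to be a BARNE only at $f=t$. Whether exponentially small error, uniformly in $m$, is compatible with local stability remains open, as does the logarithmic gap in Theorem 3.

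## Appendix A. Many values

Let the protocol be $(t,\varepsilon)$-valid and a BARNE at $f$. It need not be finite. Fix $F$ of size $f$, and let the other agents play prescriptions. An agent of type $u$ may imitate any other type, which gives the following principle.

> **Switching.** When an agent outside $F$ switches to $\tau_i(u)$, the quantity $\inf_{s_F}u\cdot\Phi$ does not decrease.

For an ordinal protocol the same holds for $\inf_{s_F}\Phi_U$, where $U$ is any initial segment of the ranking of $u$. Indeed, the type $(1-\eta)\mathbf 1_U+\eta u$ has the same prescription as $u$, and we may let $\eta\to0$.

**Proposition 1.** *If $k\le m$, then $\varepsilon\ge(2k)^{-k}$.*

*Proof.* Partition $N$ into groups $N_j$, $j\in\mathbb Z_k$, of size at most $t$. Choose distinct values $y_j$ and put $\kappa=2k$. Define losses
$$d_j(y_l)=\kappa^{(l-j)\bmod k}.$$
Give the remaining values distinct losses in $(\kappa^{k-1},\kappa^k]$, the same for all $j$. Pointwise on $X$,
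$$d_j\le\kappa^k,\qquad d_{j-1}\le\kappa\,d_j,\qquad \textstyle\sum_jd_j\ge\kappa^{k-1}.$$
Group $N_j$ has type $1-d_j/\kappa^k$. Let $p$ be the outcome when everyone follows the prescription.

Fix $j$. Choose $B\supseteq N_{j-1}$ of size $t$ and $F\subseteq B$ of size $f$. The agents of $B\setminus F$ play their true prescriptions throughout. First give every agent outside $B$ the type of $N_{j-2}$. By validity,
$$\sup_{s_F}d_{j-2}\cdot\Phi\le1+\varepsilon\kappa^k.$$

For $l=j-3,j-4,\dots,j-k$ in turn, switch the agents of $N_l\setminus B$ to their true prescriptions. Passing from $d_{l+1}$ to $d_l$ multiplies the bound by at most $\kappa$, and switching preserves it. After these $k-2$ steps, everyone outside $F$ plays its true prescription. Since $F$ may do so too,
$$d_j\cdot p\le\kappa^{k-2}(1+\varepsilon\kappa^k).$$
Summing over $j$ gives $\kappa\le k(1+\varepsilon\kappa^k)$, that is, $\varepsilon\ge\kappa^{-k}$. ∎

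**Proposition 2.** *Let the protocol be ordinal and let $1\le r<q\le m$. Suppose $N$ is partitioned into groups $N_j$, $j\in\mathbb Z_q$, such that any $r$ consecutive groups contain at most $t$ agents. Then $\varepsilon\ge r/q$.*

Taking $(q,r)=(n,t)$ and $(q,r)=(k,1)$ gives parts 1 and 2 of Theorem 2.

*Proof.* Choose $q$ distinct values. Let $N_j$ rank them $y_j,y_{j+1},\dots,y_{j-1}$, followed by the remaining values. Let $p$ be the prescribed outcome.

Fix $j$. Choose $B\supseteq N_{j-r}\cup\dots\cup N_{j-1}$ of size $t$ and $F\subseteq B$ of size $f$, with $B\setminus F$ playing its true prescriptions. Put $b=j-r-1$ and give all agents outside $B$ the ranking of $N_b$. Then $\inf_{s_F}\Phi_{y_b}\ge1-\varepsilon$.

For $l=b-1,b-2,\dots,j-q$ in turn, switch $N_l\setminus B$ to its true ranking. The sets $U_l=\{y_l,\dots,y_b\}$ increase along this sequence, and $U_l$ is an initial segment for $N_l$. So $\inf_{s_F}\Phi_{U_l}\ge1-\varepsilon$ holds after each step.

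At the end, $p$ gives probability at least $1-\varepsilon$ to the $q-r$ values $y_j,\dots,y_{j+q-r-1}$. Summing over $j$ gives $q(1-\varepsilon)\le q-r$. ∎

## Appendix B. At most one Byzantine agent

Let the protocol be finite and a BARNE at $f\in\{0,1\}$.

### B.1 Rules for changing a profile

Let $\Sigma_i$ be the closure of the set of prescriptions of $i$. From now on, profiles lie in $\prod_i\Sigma_i$.

- For $w\in[0,1]^X$, a *$w$-strategy* is a limit of prescriptions of types that converge to $w$.
- An *$x$-vote* is a limit of prescriptions of types with favourite $x$.
- An *$A$-seeker* is a $\mathbf 1_A$-strategy, and an *$A$-avoider* is a $\mathbf 1_{X\setminus A}$-strategy.

By compactness, whenever $x$ maximises $w$, each agent has a $w$-strategy that is also an $x$-vote.

**Lemma 2.** *Let $s$ be a profile in which $s_i$ is a $w$-strategy. For all $j\ne i$ and $r_i\in\Sigma_i$,*
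$$w\cdot\Phi(s)\ge\min_{r_j\in\Sigma_j}w\cdot\Phi(r_i,r_j,s_{-ij}).\tag{1}$$
*If moreover $s_j$ is a $(1-w)$-strategy, then*
$$w\cdot\Phi(s)\ge w\cdot\Phi(r_i,s_{-i}).\tag{2}$$

*Proof.* The protocol is finite, so the equilibrium inequalities pass to limits. If $f=0$, then $s_i$ is a best reply in $\Sigma_i$ for $w$, which gives both claims.

Let $f=1$. Consider the finite zero-sum game between $i$ and $j$ with payoff $w\cdot\Phi(\cdot,\cdot,s_{-ij})$. By the minimax theorem it has a value $V$. The BARNE condition with $F=\{j\}$ says that $s_i$ is optimal for the maximiser. The condition with $F=\{i\}$ says that every $(1-w)$-strategy $r_j^*$ is optimal for the minimiser. Hence
$$w\cdot\Phi(s)\ge V\ge w\cdot\Phi(r_i,r_j^*,s_{-ij}).$$
This gives (1), and taking $r_j^*=s_j$ gives (2). ∎

We use three consequences, for $i\ne j$.

- **(R1)** Switching $i$ to an $A$-avoider does not increase $\max_{r_j\in\Sigma_j}\Phi_A$. This is (1) with $w=\mathbf 1_{X\setminus A}$.
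- **(R2)** If $\Phi_x=1$ for all $r_j\in\Sigma_j$, this remains true when $i$ switches to any $x$-vote. Apply (1) to a type with favourite $x$, then pass to the limit.
- **(R3)** If $i$ plays an $A$-seeker and $j$ an $A$-avoider, then $i$ maximises $\Phi_A$ over $\Sigma_i$ and $j$ minimises it over $\Sigma_j$. This is (2).

### B.2 Exact validity

**Proposition 3.** *The protocol is not $1$-valid.*

*Proof.* Suppose it is. Proposition 1 with $t=1$ excludes $n\le3$, so $n\ge4$. Let $P(d)$ be the statement:

> For every value $x$, $\Phi_x=1$ whenever at least $n-d$ agents play $x$-votes.

Validity and continuity give $P(1)$. We show that $P(d)$ implies $P(d+1)$ for $1\le d\le n-3$. This yields $P(n-2)$, which is absurd because two disjoint pairs can vote for different values.

Assume $P(d)$. Fix a value $x$ and a partition $N=R\cup J\cup\{i\}$ with $|J|=d$, so that $|R|\ge2$. Split $X\setminus\{x\}$ into nonempty sets $A$ and $A'$, and pick $a'\in A'$. Let $\rho$ be a profile of $R$ made of $A$-avoiders that are $x$-votes. Let $\beta$ be a profile of $J$ made of $\{x\}$-avoiders that are $a'$-votes.

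*Step 1: $\Phi_A(\rho,\beta,r_i)=0$ for every $r_i$.* If $R$ plays $a'$-votes and $J$ plays $\beta$, the outcome is $a'$ for every $r_i$, by $P(1)$. Switch the members of $R$ to $\rho$ one at a time and apply (R1).

*Step 2: some $A$-seeker $\alpha$ of agent $i$ has $\Phi_x(\rho,\beta,\alpha)=1$.* Let the type $u$ rank $A$ above $x$, and $x$ above $A'$. By $P(d)$, agent $i$ can force $x$ with an $x$-vote, whatever $J$ does. So (1), with any $j\in J$, gives
$$u\cdot\Phi(\rho,\beta,\tau_i(u))\ge u(x).$$
By Step 1 this lottery puts no mass on $A$, so it is $x$. Now let $u\to\mathbf 1_A$ along a sequence on which $\tau_i(u)$ converges.

*Step 3: $\Phi_x(r_R,r_J,\alpha)=1$ for all $x$-votes $r_R$ and all $r_J$.* Start from $(\rho,\beta,\alpha)$ and switch one member of $R$ to an $\{x\}$-seeker. Since $J$ contains an $\{x\}$-avoider, (R3) keeps $\Phi_x=1$. Next switch the members of $J$ one at a time to arbitrary strategies. By (R3), each is minimising $\Phi_x$ just before it switches, so $\Phi_x$ stays $1$. As this holds for all $r_J$, (R2) lets us switch $R$ to arbitrary $x$-votes.

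*Step 4.* Since $|R|\ge2$, we can choose $x$-votes $r_R^*$ that include an $A$-avoider and an $A'$-avoider. By (R3), $\alpha$ maximises $\Phi_A$ against $(r_R^*,r_J)$. So Step 3 gives $\Phi_A(r_R^*,r_J,r_i)=0$ for all $r_J$ and $r_i$. Exchanging $A$ and $A'$ in the whole argument gives $\Phi_{A'}(r_R^*,r_J,r_i)=0$ as well.

Thus $r_R^*$ forces $x$, and by (R2) so does every profile of $x$-votes of $R$. This is $P(d+1)$. ∎

### B.3 Approximate validity

**Proposition 4.** *If the protocol is ordinal and $(t,\varepsilon)$-valid, then $\varepsilon\ge1/(3k-4)$.*

*Proof.* Split $X$ into three nonempty classes $a,b,c$, each with a fixed internal ranking. We write $abc$, and so on, for the six resulting rankings. Since the protocol is ordinal, an agent who ranks a class first is a seeker of it, and one who ranks it last is an avoider.

For $\emptyset\ne S\subsetneq N$ and a class $y$, let $\lambda_S(y)$ be the infimum of $\Phi_y$ over the profiles in which all of $S$ are $y$-seekers. We prove four facts.

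**(i)** *If all of $S$ are $y$-seekers and all others are $y$-avoiders, then $\Phi_y=\lambda_S(y)$.*

Start from any profile in the definition of $\lambda_S(y)$. Switch the outsiders to the given avoiders, and then the members of $S$ to the given seekers. By (R3), $\Phi_y$ never increases. In particular, validity gives $\lambda_S(y)\ge1-\varepsilon$ when $|S|\ge n-t$.

**(ii)** *If $y\ne z$ and each member of $S$ is a $y$-seeker or a $z$-avoider, then $\Phi_z\le1-\lambda_S(y)$.*

When all of $S$ are $y$-seekers, the bound holds for all strategies of the outsiders. Switch to the avoiders one at a time and apply (R1), with $j\notin S$.

**(iii)** *For distinct classes, say $a$ and $b$, and $S'=N\setminus S$, we have $\lambda_S(a)+\lambda_{S'}(b)\ge1-2\varepsilon$.*

Pick $i\in S$ and $j\in S'$. Let $Q$ be the profile
$$i:acb,\qquad S\setminus\{i\}:abc,\qquad j:bca,\qquad S'\setminus\{j\}:bac.$$
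Let $Q'$ be the same profile with all of $S$ ranking $acb$. At $Q'$, (i) gives $\Phi_b=\lambda_{S'}(b)$. Every agent but $j$ ranks $a$ first or $c$ last, so (ii) gives $\Phi_c\le\varepsilon$. Since $j$ is an $a$-avoider, (R3) gives
$$\Phi_a(Q)=\Phi_a(Q')\ge1-\lambda_{S'}(b)-\varepsilon.$$
Symmetrically, $\Phi_b(Q)\ge1-\lambda_S(a)-\varepsilon$. These two probabilities sum to at most $1$.

**(iv)** *If $S,D,E$ are nonempty, partition $N$, and $|D|\le t$, then $\lambda_{S\cup D}(b)\le\lambda_S(b)+3\varepsilon$.*

Let $S$, $D$ and $E$ rank $abc$, $bca$ and $cab$ respectively. By (ii) and (iii),
$$\Phi_c\le1-\lambda_{S\cup D}(b),\qquad \Phi_a\le1-\lambda_{D\cup E}(c)\le\lambda_S(b)+2\varepsilon,\qquad \Phi_b\le1-\lambda_{E\cup S}(a)\le\varepsilon.$$
Adding the three inequalities proves (iv).

Finally, partition $N$ into nonempty groups $N_1,\dots,N_k$ of size at most $t$. Validity gives $\lambda_{N_1}(b)\le\varepsilon$, since the other agents may all rank $a$ first. Applying (iv) $k-2$ times yields
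$$1-\varepsilon\le\lambda_{N\setminus N_k}(b)\le\varepsilon+3(k-2)\varepsilon.\qquad∎$$

## Appendix C. Existence of a centre

We prove Lemma 1. Its hypotheses give $\varepsilon\le1/4$. Suppose that there is no centre. Then:

- **(a)** No value is the favourite of more than $t$ agents, since such a value would be a centre.
- **(b)** For every lottery $p$, some set of at most $t$ agents meets every pair that supports $p$.

We show that the agents lie approximately on a circle. We then use the circle to contradict (b).

### C.1 Most triples are cyclic

Each agent $i$ lists all agents $l$ in nonincreasing order of $u_i(x_l)$, starting with itself and breaking other ties arbitrarily. Let $r_i(l)\in\{0,\dots,n-1\}$ be the position of $l$.

In a triple of distinct agents, let each point to whichever of the other two it lists first. The triple is *cyclic* if the pointers form a 3-cycle. Otherwise two agents $i,l$ both point to the third agent $j$. In that case either $x_i=x_l$ or $\{i,l\}$ supports the value $x_j$.

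For each $j$, there are at most $tn/2$ pairs of the first kind by (a), and at most $tn$ of the second kind by (b). So there are at most $3tn^2/2$ non-cyclic triples. Three independent uniform agents form one with probability at most $9t/n$.

### C.2 An approximate circle

Given an agent $o$, put $\rho_i(l)=(r_o(l)-r_o(i))\bmod n$. We claim that if $\{o,i,l,v\}$ contains no non-cyclic triple, then
$$r_i(v)<r_i(l)\iff\rho_i(v)<\rho_i(l).\tag{3}$$

This is immediate unless $i,l,v$ are distinct. Write $[a,b,c]$ when $a$ lists $b$ before $c$. On a cyclic triple this relation is invariant under rotation. Name the agents $i,l,v$ as $a,b,c$ so that $r_o(a)<r_o(b)<r_o(c)$. It suffices to prove $[a,b,c]$.

If $a=o$, this holds by definition. Otherwise, rotating $[o,b,c]$ gives $[b,c,o]$, and rotating $[o,a,b]$ gives $[b,o,a]$. Transitivity of $b$'s list gives $[b,c,a]$, which rotates to $[a,b,c]$. This proves (3).

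The error $e(i,l)=|r_i(l)-\rho_i(l)|$ is at most the number of agents $v$ that violate (3). Four independent uniform agents contain a non-cyclic triple with probability at most $36t/n$. We can therefore fix $o$ such that
$$\frac1{n^2}\sum_{i,l}e(i,l)\le36t.\tag{4}$$
Identify the agents with $\mathbb Z_n$ through $r_o$, so that $\rho_i(l)=(l-i)\bmod n$.

### C.3 A lottery with many supporting pairs

Let $W=1000t$. Independently draw $y,z$ uniformly from $\mathbb Z_n$ and $\alpha,\beta$ uniformly from $\{1,\dots,W\}$. Put
$$i=y-\alpha,\qquad l=z-\beta,\qquad p=\tfrac12x_y+\tfrac12x_z .$$
We show that $\{i,l\}$ supports $p$ with probability at least $1/2$. Consider three bad events for agent $i$.

**Event 1: $r_i(l)<r_i(z)-3W$.** We always have $\rho_i(z)\le\rho_i(l)+W$. So this event requires $e(i,l)>W$ or $e(i,z)>W$. Both $(i,l)$ and $(i,z)$ are uniform pairs. By (4) and Markov's inequality, the probability is at most $72t/W=0.072$.

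**Event 2: $r_i(z)<r_i(y)+3W$.** The pair $(i,y)$ is uniform on a set of $nW$ pairs, and $\rho_i(y)\le W$. So (4) gives $\mathbb E\,r_i(y)\le W+36tn/W$. Given $(i,y)$, the position $r_i(z)$ is uniform. The probability is therefore at most $4W/n+36t/W\le0.046$.

**Event 3: $r_i(z)$ is a jump,** in the following sense. Condition on $(i,y)$ and put $\Lambda=u_i(x_y)-\min u_i$. For a position $r\ge r_i(y)$, occupied by agent $v$, let
$$D(r)=u_i(x_y)-u_i(x_v).$$
This function is nondecreasing with values in $[0,\Lambda]$. A position $r\ge r_i(y)+3W$ is a *jump* if
$$D(r)>\tfrac32D(r-3W)+2\varepsilon\Lambda .$$
There are no jumps if $\Lambda=0$. Otherwise, suppose a residue class modulo $3W$ contains $J\ge1$ jumps. Then $\Lambda>2\varepsilon\Lambda(3/2)^{J-1}$, so $J\le\log_{3/2}(1/\varepsilon)=n/(10^5t)$. Since $r_i(z)$ is uniform, the probability is at most $3W/(10^5t)=0.03$.

Outside these events, $r_i(l)\ge r_i(z)-3W\ge r_i(y)$, and hence $D(r_i(z))\le\frac32D(r_i(l))+2\varepsilon\Lambda$. Since $3/4\le1-\varepsilon$,
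$$u_i\cdot p=u_i(x_y)-\tfrac12D(r_i(z))\ \ge\ u_i(x_y)-(1-\varepsilon)D(r_i(l))-\varepsilon\Lambda=\underline u_i(x_l).$$

This inequality thus fails with probability at most $0.148$. By symmetry, the same bound applies to $u_l\cdot p\ge\underline u_l(x_i)$. By (a), $x_i=x_l$ has probability at most $t/n$. So $\{i,l\}$ supports $p$ with probability at least $1/2$.

Fix $y$ and $z$, and hence $p$, such that at least $W^2/2$ choices of $(\alpha,\beta)$ give a supporting pair. A set of at most $t$ agents meets $\{y-\alpha,z-\beta\}$ for at most $2tW<W^2/2$ choices. This contradicts (b), so a centre exists. ∎
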